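# Multispin Ising chains with no low-order correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings of a translation-invariant Ising chain with multispin interactions of range $R$ can be reconstructed from correlation functions of up to $R$ neighbouring spins. We ask what can be learnt from correlations of fewer spins, known exactly at all distances. For $R\ge4$ we construct interacting chains in which every correlation of fewer than $R-\lceil\sqrt{2R}\rceil$ spins vanishes. We also prove that every interacting chain has a nonzero correlation of at most $R+2-\sqrt{R+2}$ spins. The order needed to detect an interaction in the worst case is therefore $R-\Theta(\sqrt R)$. For the entropy there is a threshold at order $R/2$. Let all correlations of order below $\alpha R$ vanish, with $\alpha$ fixed and $R$ large. If $1/2<\alpha<1$, the entropy per spin can differ from $\log2$ by order $1/R$ and no more. If $\alpha<1/2$, it can differ by a constant, and the correlations can vanish at every temperature.

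## I. Introduction

Any estimate of the parameters of a model begins with a choice of observables, and simple observables are usually preferred. In the inverse Ising problem, the standard approximate methods use magnetizations and pair correlations [2,3]. When multispin couplings are allowed, it is less clear how many spins must be observed together.

Gori and Trombettoni [1] solved the inverse problem for chains with arbitrary couplings of range $R$. They expressed the entropy through the correlations inside a window of $R$ sites, and obtained the couplings as its derivatives. For a translation-invariant chain the input consists of $2^{R-1}$ correlations, involving up to $R$ spins. They left for future work the case in which some correlations are missing.

The number of inputs already equals the number of unknowns, so the natural thing to improve is their *order*, that is, the number of spins in each correlation. An infinite chain has infinitely many correlations of each order above one, and one may hope to trade order for distance. For instance, a coupling $j$ among $R$ consecutive spins shows up in the pair function $\langle s_1s_{R+1}\rangle=\tanh^2j$. More generally, Hübener, Mari and Eisert [4] showed that two- and three-point functions determine all correlations of a generic matrix product state.

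We show that in the worst case this trade gains very little, even if one only wants to know whether the spins interact at all. Our main result, Theorem 1, is that the order required is $R-\Theta(\sqrt R)$. Theorem 2 estimates how much entropy can be missing when all low-order correlations are those of free spins. Theorem 3 concerns whether this can happen at more than one temperature.

The closest earlier work we know is by Rosenblatt and Slepian [5], on Markov chains of memory $N$ in which every $N$ variables are independent. As we recall it, they show that nontrivial examples exist on larger state spaces, but not on two states for $N\ge2$. For Ising chains this bounds the required order by $R-1$. We could not consult that paper, and no proof below relies on it. Stationary sequences with any prescribed degree of independence are known [6], as are binary sequences of any entropy between $0$ and $\log2$ with the diffraction pattern of a fair coin [7]. Those constructions do not impose a finite interaction range on binary spins. We know of no earlier determination of the required order as a function of the range.

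Section II fixes the notation. Section III states the main result and proves the upper bound, and section IV gives the examples that prove the lower bound. Sections V and VI treat the entropy and the temperature dependence. Section VII contains our conclusions, and one construction is deferred to the Appendix.

## II. Notation and statement of the problem

The spins are $s_i=\pm1$, $i\in\mathbb Z$, and $[a,b]$ denotes an interval of integers. A finite set $A$ has order $|A|$ and range $\max A-\min A+1$. We write $O_A=\prod_{i\in A}s_i$. Every function of finitely many spins has a unique expansion in these monomials. The average over independent fair spins is $\mathbb E$, and $S^t$ is the translation $s_i\to s_{i+t}$.

A *chain of range $R$* has the Hamiltonian

$$\mathcal H=-\sum_i\ \sum_{\mu\subset[1,R],\ 1\in\mu}j_\mu O_{\mu+i},\tag{1}$$

with $2^{R-1}$ finite real couplings, in which the temperature is absorbed. This is the model of [1] with a unit cell of one site. The chain is *interacting* if some $j_\mu\neq0$.

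We use the standard transfer matrix description [8]. There is a unique Gibbs state, which is the limit of finite chains whatever their boundary terms. It is a stationary Markov chain of memory $R-1$, with transition probabilities

$$w(s_R\mid s_1,\dots,s_{R-1})=e^{\sum_\mu j_\mu O_\mu}\,\frac{\psi(s_2,\dots,s_R)}{\lambda\,\psi(s_1,\dots,s_{R-1})}.\tag{2}$$

Here $\lambda$ and $\psi$ are the Perron eigenvalue and eigenvector of the transfer matrix, and $\log\lambda$ is convex and real analytic in the couplings. Conversely, any strictly positive transition probability $w$ comes from exactly one Hamiltonian (1), found by expanding $\log w$ and identifying translates.

Let $g_A=\langle O_A\rangle$. The distribution of the spins in an interval $I$, multiplied by $2^{|I|}$, is

$$P_I=\sum_{A\subset I}g_AO_A .\tag{3}$$

A chain is interacting exactly when $P_{[1,R]}\not\equiv1$. If $s^{(N)}$ is the entropy of $N$ consecutive spins, the entropy per spin is $s=s^{(N)}-s^{(N-1)}$ for every $N\ge R$. The case $N=R$ is the entropy formula of [1]. We call $\delta=\log2-s$ the *entropy deficit*.

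The *onset order* of a chain is

$$m=\min\{|A|:\ A\ne\varnothing,\ g_A\neq0\},\tag{4}$$

with no restriction on the range of $A$. Any $m-1$ spins, wherever they lie, are independent and fair. A method that uses only correlations of order below $m$ therefore receives exactly the data of the free chain. Our problem is to find $m^*(R)$, the largest onset order of an interacting chain of range $R$.

## III. Bound on the onset order

**Theorem 1.** *For every $R\ge4$,*

$$R-\lceil\sqrt{2R}\,\rceil\ \le\ m^*(R)\ \le\ R+2-\sqrt{R+2}.\tag{5}$$

*Moreover, every interacting chain of range $R$ has $g_A\ne0$ for some nonempty $A$ of order at most $R+2-\sqrt{R+2}$ and range less than $3R/2$.*

In this section we prove the last statement, which implies the upper bound. The Markov property first forces certain products of functions to vanish. Their leading terms then produce two small sets whose differences must cover a long interval.

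Collect the correlations that touch the left and the right end of a window:

$$v=\sum_{A\subset[1,R],\ 1\in A}g_AO_A,\qquad u=\sum_{A\subset[1,R],\ R\in A}g_AO_A.\tag{6}$$

Each nonempty set of range at most $R$ has exactly one translate in each sum. In particular, $u$ and $v$ are nonzero for an interacting chain.

**Lemma 1.** *Suppose that every nonempty $A$ with $g_A\ne0$ and range less than $3m_0/2$ has order at least $m_0$. Then $v\cdot S^tu=0$ whenever $t\ge1$ and $R+t<3m_0/2$.*

*Proof.* Let $R<N<3m_0/2$. Write $P_{[1,N]}=1+c+x+y+z$, where $c,x,y,z$ collect the nonconstant monomials containing, respectively, neither end spin, only $s_1$, only $s_N$, and both. The Markov property gives

$$P_{[1,N]}\,P_{[2,N-1]}=P_{[1,N-1]}\,P_{[2,N]}.$$

This reads $(1+c+x+y+z)(1+c)=(1+c+x)(1+c+y)$, or

$$z=xy-zc.\tag{7}$$

Every monomial on the left has order at least $m_0$. Two subsets of $[1,N]$ of order at least $m_0$ have a symmetric difference of order at most $2(N-m_0)<m_0$. So every monomial on the right has order less than $m_0$. Hence $z=0$, and then $xy=0$.

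Since $z=0$ for every such $N$, all correlations with range strictly between $R$ and $3m_0/2$ vanish. Therefore $x=v$ and $y=S^{N-R}u$. ∎

A similar separation of high and low orders underlies the Fourier proof of Fon-Der-Flaass's bound on correlation immunity [9]. The next step is the usual leading-monomial argument, as in [10].

Give a finite set the weight $\omega(A)=\sum_{i\in A}2^i$. For a nonzero function $f$, let $\Lambda(f)$ be the heaviest set in its expansion. Clearly $\Lambda(S^tf)=\Lambda(f)+t$.

**Lemma 2.** *If $f,f'\ne0$ and $ff'=0$, then $\Lambda(f)$ and $\Lambda(f')$ intersect.*

*Proof.* We have $\omega(A\triangle B)\le\omega(A)+\omega(B)$. If the two leading sets were disjoint, their union would arise in $ff'$ only from the two leading terms. Its coefficient would then be nonzero. ∎

*Proof of the upper bound.* Let $m_0$ be the least order of a nonempty set with $g_A\neq0$ and range less than $3R/2$. The chain is interacting, so $d=R-m_0\ge0$ and Lemma 1 applies. Let $T$ be the largest integer with $R+T<3m_0/2$. Then

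$$R-3d-2\le2T<R-3d.\tag{8}$$

We will show that $T\le d(d+1)/2$, and for this we may assume $T\ge1$.

Put $\tilde u=O_{[1,R]}\,u$. The sets occurring in $\tilde u$ are the complements in $[1,R]$ of those occurring in $u$. Write the complement of $\Lambda(\tilde u)$ as $\nu+n$, where $\min\nu=1$, $\max\nu=r$ and $n=R-r$. Let $K=[1,r]\setminus\nu$ be the set of gaps of $\nu$, and let $k=|K|$. Then

$$\Lambda(\tilde u)=[1,n]\cup(K+n),\qquad k+n\le d.\tag{9}$$

Among all sets with minimum $1$, maximum $r$ and nonzero correlation, $\nu$ has the heaviest set of gaps. Indeed, each such set occurs in $u$ after translation by $n$.

Next put $\tilde v=s_r\,O_{[1,R]}\,v$. A set $A$ occurring in $v$ becomes $([1,R]\setminus A)\triangle\{r\}$, which contains all of $[r,R]$ exactly when $\max A=r$. Subsets of $[1,R]$ containing $[r,R]$ are heavier than all other subsets. It follows that

$$\Lambda(\tilde v)=K\cup[r,R].\tag{10}$$

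By Lemma 1, $\tilde v\cdot S^t\tilde u=0$ for $1\le t\le T$. By Lemma 2, every such $t$ equals $a-b$ with $a\in\Lambda(\tilde v)$ and $b\in\Lambda(\tilde u)$. There are four cases.

1. If $a\in[r,R]$ and $b\in[1,n]$, then $a-b\ge R-2d>T$. This case contributes nothing.
2. If $a\in K$ and $b=a'+n$ with $a'\in K$, then $a>a'$. This gives at most $\binom k2$ values.
3. If $a\in K$ and $b\in[1,n]$, each gap $a$ gives at most $n$ values. It gives none unless $a\le T+n$.
4. If $a\in[r,R]$ and $b=a'+n$ with $a'\in K$, each gap $a'$ gives at most $n+1$ values. It gives none unless $a'\ge R-2n-T$.

A gap contributing in both of the last two cases would force $2T\ge R-3n\ge R-3d$, contrary to (8). Therefore

$$T\le\binom k2+k(d-k+1)=\frac{d(d+1)}2-\frac{(d-k)(d-k+1)}2\le\frac{d(d+1)}2 .$$

Together with (8), this gives $(d+2)^2\ge R+2$, as required. ∎

## IV. Simple examples

Consider first $\mathcal H=-j\sum_is_i\cdots s_{i+R-1}$. Reversing all spins in one residue class modulo $R$ changes $j$ into $-j$. A set of fewer than $R$ sites misses some class, so the two chains share all correlations of order below $R$. By this familiar symmetry, order $R$ cannot be avoided if every coupling is to be recovered. Only a sign is lost here, however, since $\langle s_1s_{R+1}\rangle$ gives $|j|$.

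That pair correlation comes from the product of two overlapping interaction terms. To remove it, we let the interaction act only where a certain pattern occurs, and choose a pattern that cannot occur twice at nearby positions.

Let $L=\lceil R/2\rceil$. A *marker* is a nonzero $\{0,1\}$-valued function $M$ of the spins in a set $D\subset[2,R-1]$ such that

$$M\cdot S^tM=0\qquad\text{for }1\le t<L.\tag{11}$$

**Lemma 3.** *Let $M$ be a marker. Let $\phi\ne0$ be a linear combination of monomials $O_B$ with*

$$\{1,R\}\subset B\subset[1,R]\setminus D,\qquad|B\cap[1,L]|\ge m_1,\qquad|B\cap[L+1,R]|\ge m_2,$$

*and suppose $\max|\phi|<1$. Then $w=\frac12(1+M\phi)$ defines an interacting chain of range $R$ with $m\ge m_1+m_2$.*

*Proof.* Let $f=M\phi$. It is odd in $s_R$, so $w$ is normalized. It is odd in $s_1$, so the uniform distribution on $R-1$ spins is stationary. Hence, for $N\ge R$,

$$P_{[1,N]}=\prod_{t=0}^{N-R}(1+S^tf).\tag{12}$$

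In particular $P_{[1,R]}=1+f\not\equiv1$.

Expand (12). By (11), a term $S^{t_1}f\cdots S^{t_p}f$ with $t_1<\dots<t_p$ vanishes unless successive indices differ by at least $L$. In that case the sites $[1,L]+t_1$ occur only in the first factor. Since $R\le2L$, the sites $[L+1,R]+t_p$ occur only in the last. These two sets are disjoint, and every monomial of the term contains at least $m_1$ sites of the first and $m_2$ sites of the second. ∎

The simplest choice is $\phi=\theta\,O_{[1,R]\setminus D}$ with $\theta=\tanh\kappa\ne0$. The Hamiltonian is then

$$\mathcal H=-\sum_tS^t\Big[M\big(\kappa\,O_{[1,R]\setminus D}-\log\cosh\kappa\big)\Big],\tag{13}$$

where $\kappa$ may be arbitrarily large. Lemma 3 and equation (12) give

$$m\ge R-|D|,\qquad\delta=\mathbb E\big[(1+f)\log(1+f)\big]\ge\tfrac12\theta^2\,\mathbb EM.\tag{14}$$

The last step uses $(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\ge\theta^2$.

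*Proof of the lower bound in Theorem 1.* We need a marker on few sites. We use a block followed by an arithmetic progression, a pattern known from unbordered partial words and sparse rulers [11,12].

Let $d=\lceil2\sqrt{L-1}\rceil$, $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. Then $1\le a\le L-1\le ab$. Set

$$X=[2,a+1],\qquad Y=\{2+\min(ia,L-1):1\le i\le b\},$$

$$M=\prod_{x\in X}\frac{1+s_x}2\ \prod_{y\in Y}\frac{1-s_y}2 .\tag{15}$$

For $R\ge4$, the sets $X$ and $Y$ are disjoint subsets of $[2,R-1]$. Every $t\in[1,L-1]$ equals $y-x$ for some $x\in X$ and $y\in Y$. Then $M$ and $S^tM$ require opposite values of $s_y$, so (11) holds. Finally, $D=X\cup Y$ has at most $d\le\lceil\sqrt{2R}\rceil$ sites, and (14) completes the proof. ∎

For example, $R=10$ gives

$$w=\frac12\Big[1+\frac{\theta}{16}\,s_1s_5s_7s_8s_9s_{10}\,(1+s_2)(1+s_3)(1-s_4)(1-s_6)\Big].$$

Any five spins of this chain are independent and fair.

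The same marker hides many couplings at once. Let $n_1$ and $n_2$ count the sites outside $D$ in the two halves of the window, and take $m_i=(n_i+1)/2$ in Lemma 3. At least $2^{n_1-2}\,2^{n_2-2}$ sets $B$ qualify, and their small coefficients can be chosen freely. Thus, with $d'=\lceil\sqrt{2R}\rceil$, a family of chains with at least $2^{R-d'-4}$ independent parameters has no nonzero correlation of order up to $(R-d')/2$.

The loss of $\sqrt R$ in Theorem 1 depends on having few states per site. With four states, take $\chi=(1,-1,0,0)$, $\chi'=(0,0,1,-1)$ and $f=\theta\,\chi(s_1)\chi'(s_2)\cdots\chi'(s_R)$. Overlapping translates of $f$ have zero product, and $f$ has zero mean in each variable. The expansion (12) then shows that any $R-1$ variables of the chain $w=(1+f)/4$ are independent.

## V. Entropy

By (14), the deficit of a chain (13) with the marker (15) is at most $2^{-|D|}\log2$, which is very small. Since the method of [1] is built on the entropy, we ask how large a deficit can go unnoticed. Let $\delta^*(R,\alpha)$ be the supremum of $\delta$ over chains of range $R$ with $m\ge\alpha R$. Let $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

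**Theorem 2.**

*(a) For $0<\alpha<1/2$,*

$$\liminf_{R\to\infty}\delta^*(R,\alpha)\ge\log2-h(\alpha)>0 .$$

*(b) For $1/2<\alpha<1$ there is $c_\alpha>0$ such that, for all large $R$,*

$$\frac{c_\alpha}R\le\delta^*(R,\alpha)\le\frac{2}{(2\alpha-1)R}\,\log\frac{4\alpha}{2\alpha-1}.\tag{16}$$

Part (a) follows from Theorem 3(a) below.

*Proof of (b).* For the upper bound we use Friedman's argument for orthogonal arrays [13]; see also [14] for entropy bounds on a finite set of variables. Let $R\le N<2m$ and $P=P_{[1,N]}$. Let $P^i$ be $P$ with spin $i$ reversed. Since $P\ge0$,

$$0\le\sum_{i=1}^N\mathbb E[PP^i]=\sum_{A\subset[1,N]}(N-2|A|)\,g_A^2\le N-(2m-N)(\mathbb EP^2-1).$$

Thus $\mathbb EP^2\le2m/(2m-N)$. By Jensen's inequality,

$$N\log2-s^{(N)}=\mathbb E[P\log P]\le\log\mathbb EP^2 .$$

We also have $s^{(N)}=s^{(R-1)}+(N-R+1)s\le N\log2-(N-R+1)\delta$. Hence

$$\delta\le\frac1{N-R+1}\log\frac{2m}{2m-N}.\tag{17}$$

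Take $N=\lfloor m+R/2\rfloor$. Both $N-R+1$ and $2m-N$ are then at least $m-R/2$, and $m\ge\alpha R$ gives the upper bound in (16).

For the lower bound, the Appendix constructs markers with $|D|\le(1-\alpha)R$ and $\mathbb EM\ge c'_\alpha/R$, where $c'_\alpha>0$. Now apply (14) with $\theta=1/2$. ∎

## VI. Dependence on the temperature

The Hamiltonian (13) is tuned, because the term $\log\cosh\kappa$ does not scale linearly with $\kappa$. We now write $j_\mu=\beta J_\mu$, keep $J$ fixed, and ask whether tuning is necessary.

**Theorem 3.**

*(a) Let $0<\alpha<1/2$ and $\sigma>h(\alpha)$. For all large $R$ there are couplings $J\ne0$ of range $R$ such that $m\ge\alpha R$ at every $\beta$, and $\lim_{\beta\to\infty}s\le\sigma$.*

*(b) For any couplings $J\ne0$ of range $R$, the inequality $m>2(R+1)/3$ holds for at most one $\beta\neq0$.*

*Proof of (a).* We write a marker in variables that are themselves products of many spins. Choose integers $a$, $W=a^2+1$ and $d\in[2a,W]$, independent of $R$, such that

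$$h(\alpha)+\frac{\log(W+1)}W<\Big(1-\frac dW\Big)\log2\le\sigma.\tag{18}$$

This is possible for large $a$. Let $Y=\{a,2a,\dots,a^2\}$, and let $D\subset[0,W-1]$ be a set of $d$ sites containing $[0,a-1]\cup Y$.

Put $n=R-W+1$. For a set $G\subset[0,n-1]$ containing $0$, to be chosen below, define

$$\tau_i=O_{G+i},\qquad M_i=\prod_{y\in Y}\frac{1-\tau_{i+y}}2\prod_{x\in D\setminus Y}\frac{1+\tau_{i+x}}2,\qquad\mathcal H=-\beta\sum_iM_i.\tag{19}$$

This Hamiltonian has range $R$. The differences between $Y$ and $[0,a-1]$ cover $[1,W-1]$, so $M_iM_{i+t}=0$ for $1\le t<W$.

Call a set $I$ *spaced* if its elements are at least $W$ apart. On a finite open chain,

$$e^{-\mathcal H}=\sum_{I\text{ spaced}}(e^\beta-1)^{|I|}\prod_{i\in I}M_i.\tag{20}$$

Call a finite set $Q$ *admissible* if $Q\subset I+D$ for some spaced $I$. Identify a set $Q$ with the polynomial $\sum_{i\in Q}x^i$ modulo $2$, and write $Q*G$ for the set corresponding to the product. Then $\prod_{i\in Q}\tau_i=O_{Q*G}$.

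By (20), at every $\beta$ the correlation $g_A$ vanishes unless $A=Q*G$ for some admissible $Q$. It therefore suffices to find $G$ such that

$$|Q*G|\ge\alpha R\quad\text{for every nonempty admissible }Q.\tag{21}$$

We use the Gilbert-type counting argument for convolutional codes [15]. By translation, assume $\min Q=0$. The set $(Q*G)\cap[0,n-1]$ depends on $Q$ only through $Q'=Q\cap[0,n-1]$.

The elements of $I$ that matter for $Q'$ lie in at most $n/W+2$ blocks of length $W$, with at most one element in each block. The number of possible $Q'$ is thus at most

$$\big[(W+1)2^d\big]^{n/W+2}.\tag{22}$$

Choose $G$ uniformly at random. The polynomial $Q'$ is invertible modulo $x^n$, so $(Q*G)\cap[0,n-1]$ is uniform among the subsets of $[0,n-1]$ containing $0$. For large $R$ we have $\alpha R\le n/2$. The probability that this set has fewer than $\alpha R$ elements is then at most

$$2^{1-n}\sum_{i\le\alpha R}\binom ni\le2^{1-n}e^{n\,h(\alpha R/n)}.\tag{23}$$

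By (18), the product of (22) and (23) tends to zero. Hence some $G$ satisfies (21).

It remains to compute the entropy. The set $Q*G$ is nonempty whenever $Q$ is, so the $\tau_i$ are independent and fair under $\mathbb E$. Thus $\mathbb E\prod_{i\in I}M_i=2^{-d|I|}$ for spaced $I$. The average of (20) is therefore the partition function of hard rods of length $W$ and activity $2^{-d}(e^\beta-1)$. For $\beta>0$ this gives $\lambda=2\xi$, where $\xi>1$ solves

$$\xi^{W-1}(\xi-1)=2^{-d}(e^\beta-1).\tag{24}$$

As $\beta\to\infty$,

$$\log\xi=\frac{\beta-d\log2}W+o(1),\qquad\frac{\partial\log\xi}{\partial\beta}=\frac{1}{(1-e^{-\beta})\big(W+\frac1{\xi-1}\big)}=\frac1W+O(e^{-\beta/W}).$$

So $s=\log\lambda-\beta\,\partial_\beta\log\lambda$ tends to $(1-d/W)\log2\le\sigma$. This limit is below $\log2$, which also shows that $J\neq0$. ∎

*Proof of (b).* Suppose $m>2(R+1)/3$ at some $\beta$. Lemma 1 gives $v\cdot Su=0$. On the configuration with all spins up, $v$ and $Su$ take the same value, which must therefore be zero.

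Since $P_{[1,R]}=P_{[1,R-1]}+u$, it follows that $w(+\mid+,\dots,+)=1/2$. By (2), this means

$$\log\lambda(\beta)=\log2+\beta\sum_\mu J_\mu.\tag{25}$$

The left side is convex and analytic, and its second derivative at $\beta=0$ is $\sum_\mu J_\mu^2>0$. It is thus strictly convex, so (25) has at most two solutions. One of them is $\beta=0$. ∎

## VII. Conclusions

The inversion formula of [1] uses correlations of order up to $R$. For arbitrary translation-invariant chains, access to all distances does not lower the order needed to recover the couplings. It lowers the order needed to detect them by only $\Theta(\sqrt R)$.

For fixed $\alpha<1/2$ and large $R$, correlations of order below $\alpha R$ can coincide with those of free spins at every temperature, while the residual entropy is as low as $h(\alpha)+o(1)$. For fixed $\alpha>1/2$, their vanishing fixes the entropy to within $O(1/R)$. These are worst-case statements about multispin couplings. They do not exclude reconstruction from low orders for generic chains, or for chains known to have only pair interactions.

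Three questions remain open. We have located the coefficient of $\sqrt R$ in (5) only between $1$ and $\sqrt2$. The largest onset order that can persist at all temperatures lies asymptotically between $R/2$ and $2R/3$, and (16) shows that exceeding $R/2$ by a fixed fraction would require a residual entropy of $\log2-O(1/R)$. Finally, Theorem 2(a) gives only a lower bound on the deficit.

## Appendix: Markers of density $1/R$

We use runs of equal spins as synchronizing patterns, an idea of Gilbert [16]. Let $\epsilon=1-\alpha\in(0,1/2)$, let $R$ be large, and set

$$a=\lfloor\epsilon R/4\rfloor,\qquad b=\lfloor\epsilon a/4\rfloor,\qquad\ell=\lceil\log_2(2a)\rceil,\qquad q=\Big\lceil\frac R{2(a-b)}\Big\rceil .$$

Then $\ell\le b\le a/2$ and $q\le R/a+1\le5/\epsilon$. With $y_i=1+a+i(a-b)$, define

$$X=[2,a+1],\qquad Y_0=[a+2,a+1+\ell],\qquad Y_i=[y_i+1,y_i+b]\quad(1\le i\le q).$$

These intervals are disjoint, and their last site is at most $1+2a+R/2\le R-1$. Their union $D$ has $a+\ell+qb\le\epsilon R$ sites.

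A *run* means $\ell$ consecutive up spins. Let $M=1$ if $X$ contains no run, $s_{a+1}=-1$, and each of $Y_0,\dots,Y_q$ contains a run. Otherwise let $M=0$.

We check (11).

- If $1\le t\le\ell$, then $M$ and $S^tM$ require opposite values of $s_{a+1+t}$.
- If $\ell\le t\le a$, then $Y_0\subset X+t$.
- If $a+(i-1)(a-b)\le t\le a+i(a-b)$ with $1\le i\le q$, then $Y_i\subset X+t$.

In the last two cases, $M$ requires a run where $S^tM$ forbids one. The three cases cover all $t$ up to $a+q(a-b)\ge R/2$, so $M$ is a marker once we know that $\mathbb EM>0$.

The conditions on the different intervals are independent under $\mathbb E$. The condition on $X$ has probability at least $\frac12(1-a2^{-\ell})\ge\frac14$. The condition on $Y_0$ has probability $2^{-\ell}\ge1/(4a)$.

Inside $Y_i$, for $i\ge1$, there are $b-\ell$ positions for a down spin followed by a run. Each of these events has probability $2^{-\ell-1}$, and any two are exclusive or independent. Put $p=(b-\ell)2^{-\ell-1}\le1$. By the Bonferroni inequality, their union has probability at least $p-p^2/2\ge p/2$, which exceeds $\epsilon/100$ for large $R$. Altogether,

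$$\mathbb EM\ge\frac1{16a}\Big(\frac\epsilon{100}\Big)^{5/\epsilon}\ge\frac{c'_\alpha}R .$$
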